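\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}

\title{Learning Distribution Shifts in Polynomial Time: Rank-Deficient Time-Varying Gaussian Mixtures over an Arbitrary Background}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many longitudinal studies ask how the distribution of a multivariate outcome changes over time. A natural model is a Gaussian mixture with shared components and time-varying weights. We show that the change can be estimated in total variation in time polynomial in the dimension, the number of components and the inverse accuracy. The covariances are unknown and unequal, and the components need not be separated. The weight trajectory may be rank deficient, and the mixture may be superposed on an arbitrary background that cannot itself be learned. Our estimator is linear across time points. It is accurate for every linear combination of the observed distributions in which at most $r$ Gaussians remain, although it never finds these combinations. The exponent of the running time depends on $r$ alone, and statistical query lower bounds show that it must grow with $r$.
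\end{abstract}

\section{Introduction}

Estimating a high-dimensional distribution is hard both statistically and computationally. A Gaussian mixture model removes the first difficulty but not the second. With $K$ components of unknown covariance in $\R^d$, statistical query algorithms need resources $d^{\Omega(K)}$ \cite{DKS}.

In digital health the distribution is observed repeatedly, and its change is often the object of interest. Álvarez-López and Matabuena \cite{AM} describe glucose distributions by a fixed Gaussian dictionary whose weights follow a Neural ODE. They fit the dictionary by alternating minimization of a Maximum Mean Discrepancy (MMD), with large multivariate problems in view. Their guarantees concern an exact global minimizer. This leaves open whether the model can be learned efficiently when both $d$ and $K$ are large.

Temporal variation should help, because each time point reweights the same components. Two features of such data stand in the way. First, the weights need not move in all directions: there may be conserved quantities, or groups of components that move together. Second, only part of the population may be well described by Gaussians. We give a polynomial-time estimator that allows both.

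\subsection*{Notation and Problem Definition}

Let $\mathcal G_R$ be the set of Gaussians $\mathcal N(\mu,\Sigma)$ on $\R^d$ with $|\mu|\le R$ and $R^{-1}I\preceq\Sigma\preceq RI$. We identify densities with measures, write $\varphi$ for the standard Gaussian density, and write $\|\cdot\|_1$ for the total variation norm. The law of the outcome at time $t$ is
\begin{equation}\label{model}
F_t=\sum_{s=1}^K\alpha_s(t)\,g_s+H_t,\qquad g_s=\mathcal N(m_s,\Sigma_s)\in\mathcal G_R,\quad \alpha_s(t)\ge0 .
\end{equation}
The \emph{background} $H_t$ is an arbitrary nonnegative measure. The model of \cite{AM} has $H_t=0$. We receive independent observations from $F_{t_0},\dots,F_{t_m}$, and everything on the right of \eqref{model} is unknown. We assume that each $\alpha_s$ has average at least $\gamma$ over these times, so $K\le1/\gamma$.

A \emph{contrast} is a signed measure $F_b=\sum_ib_iF_{t_i}$ with $b\in\R^{m+1}$. We call $b$ \emph{$r$-sparse} if
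\[
F_b=\sum_sc_sg_s,\qquad \|b\|_1,\ \|c\|_1\le1/\gamma,
\]
for some $c$ with at most $r$ nonzero entries. The vector $b$ itself may have any number of nonzero entries. Given functions $\hat f_i$, we put $\hat f_b=\sum_ib_i\hat f_i$. The distance between two components is $|m_s-m_{s'}|+\|\Sigma_s-\Sigma_{s'}\|$.

\subsection*{Contributions}
\begin{enumerate}
\item We construct functions $\hat f_i$ such that $\hat f_b$ is close to $F_b$ for all $r$-sparse $b$ at once. The cost is polynomial, with an exponent depending only on $r$ (Theorem~\ref{main}).
\item By linearity we obtain the whole density path when there is no background, and all shifts $F_t-F_{t_0}$ when the background is constant. The weight trajectory may miss any bounded number of directions, and its rank may be only a fixed fraction of $K$ (Corollary~\ref{cor}).
\item Both results come from a theorem about Gaussians lying in the linear span of arbitrary signed measures (Theorem~\ref{span}), together with a differential operator that isolates one Gaussian from $r-1$ others (Proposition~\ref{iso}).
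\end{enumerate}

\section{Related Work and Preliminaries}

\paragraph{Static mixtures.}
Mixtures with arbitrary covariances are learnable in polynomial time for fixed $K$ \cite{MV,BDJ}. Chen and Kalavasis \cite{CK}, improving on \cite{CKS}, reach time $d^{\mathrm{poly}(1/\gamma)\log(1/\varepsilon)}$ for minimum weight $\gamma$, and quasi-polynomial time when the covariance eigenvalues have bounded ratio. For a common spherical covariance, Do and Dao \cite{DD} obtain a bound that is polynomial jointly in $d$ and $K$.

\paragraph{Several samples with shared components.}
Lee, Gilad-Bachrach and Caruana \cite{LGC} use samples with different weights to improve mixture learning when the dimension or the separation is large. Nonparametric versions are known as mutual contamination models \cite{KBS}. Nguyen and Ho \cite{NH} determine statistical rates for Gaussian admixtures with identity covariance. Contrastive spectral methods \cite{ZHPA} use a background sample to remove unwanted components from low-order moments. None of these works gives a total variation guarantee, polynomial in $d$ and $K$, for overlapping components with unequal covariances.

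\paragraph{Ideas taken from elsewhere.}
Approximating square roots of Gaussians in a linear space, and then fitting quadratic forms, is the approach of \cite{CK}, which builds on \cite{RC}. Lowering the noise gradually is stochastic localization \cite{Eldan}, used for mixtures in \cite{CKS,GKL}. Our loop of extension, error reduction and size reduction is modeled on the ground state algorithm of \cite{LVV}. Correcting a function through an identity that it should satisfy goes back to \cite{BLR}. The density formula \eqref{adh} for particle filters is from \cite{ADH}.

\paragraph{Rotations.}
For $a\in[-1/3,1]$ there are real $a',a''$ with $a+a'+a''=a^2+a'^2+a''^2=1$. The circulant matrix $O$ with first row $(a,a',a'')$ is orthogonal and fixes $(1,1,1)$. Let it act on triples of points of $\R^d$. It preserves Lebesgue measure, and for \emph{every} Gaussian $g$,
\begin{equation}\label{rot}
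g^{\otimes3}\circ O=g^{\otimes3}.
\end{equation}
This is a three-point form of the classical rotation invariance \cite{Kac}. Fix one such matrix $O_a$ for each $a$, and define
\[
\mathsf T_a(u_1,\dots,u_5)(x)=\iint(u_1\otimes u_2\otimes u_3)\bigl(O_a(x,y,y')\bigr)\,u_4(y)u_5(y')\,dy\,dy' .
\]
By Cauchy--Schwarz, $\|\mathsf T_a(u_1,\dots,u_5)\|_2\le\prod_j\|u_j\|_2$.

\section{Mathematical models}

The estimator maintains a \emph{frame}, that is, a short list of functions whose span nearly contains each $\sqrt{g_s}$. We begin with very noisy observations, for which low-degree polynomials times $\sqrt\varphi$ form a frame. We then lower the noise in small steps, performing four operations at each step.

\medskip\noindent
\textbf{Refinement.} Identity \eqref{rot} gives a Newton iteration that reduces the error of the frame to any fixed power of itself. It uses no data and enlarges the frame.

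\noindent
\textbf{Fit.} The frame defines a bounded feature map. Ridge regression converts the empirical mean embedding of each observed measure into a function $\hat f_i$.

\noindent
\textbf{Square roots.} Products of four affinely transformed copies of the $\hat f_i$ form a new frame. Its size does not depend on the size of the previous one.

\noindent
\textbf{Compression.} The new frame is expensive to evaluate. We regress it on a linear recursion along the noise path, which is cheap to evaluate and extends to the next noise level.

\paragraph{Why square roots?}
Lowering the noise multiplies the square root of a Gaussian path density by a function of conditional mean square one. This operation is an isometry, so errors add from one level to the next. Any fixed loss factor per level would make the cost exponential.

\subsection{Theory}

The \emph{cost} of an algorithm bounds its number of observations, its running time, and the time needed to evaluate its output at a point. Proofs are in Section~\ref{proofs}.

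\begin{theorem}[Simultaneous estimation of sparse contrasts]\label{main}
Let $r\ge1$, $0<\varepsilon<1$ and $P=2d(m+1)R/(\gamma\varepsilon)$. In model \eqref{model}, an algorithm returns functions $\hat f_0,\dots,\hat f_m$ such that, with probability at least $1-\varepsilon$,
\[
\|\hat f_b-F_b\|_1\le\varepsilon\qquad\text{for every $r$-sparse }b .
\]
\begin{enumerate}
\item \emph{Regular regime:} if the components are known to be at pairwise distance at least $\Delta\in(0,1]$, the cost is $(P/\Delta)^{(r+1)^{O(1)}}$.
\item \emph{Singular regime:} with no assumption on these distances, the cost is $P^{(r+1)^{O(r)}}$.
\end{enumerate}
\end{theorem}

The sparse vectors $b$ are unknown. Because $b\mapsto\hat f_b$ is linear, the guarantee extends to their sums, which may involve all $K$ components.

To apply this, call a mixture of at most $q$ of the $g_s$ a \emph{phenotype}. Suppose that
\[
F_t=\sum_{j=1}^L\pi_j(t)\,p_j+H
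\]
with $L\le K$ unknown phenotypes $p_j$, weights $\pi_j(t)\ge0$ and a constant background $H$. For $q=1$ the phenotypes are the components. We consider two targets:
\[
\begin{array}{lll}
\text{densities, if }H=0: & D_t=F_t, & a(t)=\pi(t);\\
\text{shifts, for arbitrary }H: & D_t=F_t-F_{t_0}, & a(t)=\pi(t)-\pi(t_0).
\end{array}
\]

\begin{corollary}[Densities and shifts]\label{cor}
Suppose that all but $k$ eigenvalues of $\mathsf C=\frac1{m+1}\sum_ia(t_i)a(t_i)^\top$ are at least $\gamma$. Then, with probability at least $1-\varepsilon$, all $D_{t_i}$ can be estimated within $\varepsilon$ in $\|\cdot\|_1$, at the cost given by Theorem~\ref{main} with $r=q(k+1)$. If $\pi$ is $\Lambda$-Lipschitz in $\ell^1$, linear interpolation has error at most $\varepsilon+\Lambda\max_i(t_{i+1}-t_i)$ uniformly on $[t_0,t_m]$.
\end{corollary}

For bounded $q$ and $k$, the exponent is therefore independent of $K$. The Lipschitz condition holds for any Neural ODE with a bounded vector field.

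\begin{remark}[The exponent must grow with $q$ and $k$]
For fixed $r$ and large $d$, a statistical query algorithm that learns mixtures of $r$ Gaussians to small constant error needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(r)}$ \cite{DKS}. In those instances $R,\gamma,\Delta$ depend only on $r$. Held constant in time, they satisfy Corollary~\ref{cor} with $(q,k)=(r,0)$, and also with $(q,k)=(1,r-1)$. In the statistical query model the exponent is thus $\Omega(q+k)$.
\end{remark}

The next result is the core of the proof. It assumes no mixture structure.

\begin{theorem}[Gaussians in a linear span]\label{span}
There is an absolute constant $C$ with the following property.Let $(X,\omega)$ be any random element of $\R^d\times[-1,1]^M$, and put $\sigma_b(A)=\E[(b\cdot\omega)\1_A(X)]$. Let $Q\ge\max(2,d,M,K)$ be an integer and $B\ge Q$. Suppose that $g_1,\dots,g_K\in\mathcal G_Q$ are \emph{reachable}, meaning that for each $s$,
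\[
g_s\le Q\operatorname{Law}(X)\quad\text{and}\quad\|g_s-\sigma_b\|_1\le Q^{-C}\text{ for some }b\text{ with }\|b\|_1\le B .
\]
From $Q$, $B$ and independent copies of $(X,\omega)$, an algorithm of cost $B^C$ returns $\hat f_1,\dots,\hat f_M$ such that, with probability at least $1-1/Q$,
\[
\|\hat f_b-\sigma_b\|_1\le1/Q
\]
whenever $\|b\|_1\le B$ and $\|\sigma_b-\sum_sc_sg_s\|_1\le Q^{-C}$ for some $c$ with $\|c\|_1\le Q$.
\end{theorem}

We may therefore enlarge the span by applying differential operators to the data. For $\mathcal L=\sum c_{\beta\beta'}x^\beta\partial^{\beta'}$, let $|\mathcal L|=\sum|c_{\beta\beta'}|$, and let its degree be the largest $|\beta|+|\beta'|$ that occurs.

\begin{proposition}[Isolation]\label{iso}
Let $g_1,\dots,g_r\in\mathcal G_R$ have pairwise distances at least $\Delta\in(0,1]$. There is an operator $\mathcal L$ of degree at most $2r^2$, with $|\mathcal L|\le(2dR/\Delta)^{(r+1)^{O(1)}}$, such that $\mathcal Lg_1=g_1$ and $\mathcal Lg_j=0$ for $j>1$.
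\end{proposition}

\begin{remark}[Scope]
The outputs are functions that can be evaluated pointwise. They are not Gaussian mixtures, and we do not claim to recover the individual components. The cost is polynomial in $R$, not in $\log R$.
\end{remark}

\section{Discussion}

Temporal variation changes the computational complexity of Gaussian mixtures. The exponent is governed by the number of components that the dynamics cannot cancel from a contrast, and the total number of components enters only polynomially. The change in a distribution can be learned even when the distribution itself cannot.

Three questions remain: (i) whether the exponent can be made linear in $r$; (ii) whether the components and their weight trajectories can be recovered at similar cost under an identifiability condition; and (iii) whether a simpler procedure, such as the alternating scheme of \cite{AM}, has a comparable guarantee.

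\section{Computational Details}

We count exact real operations, including comparisons, elementary functions, and uniform and Gaussian draws. The exponents are very large and have not been optimized. We report no experiments.

\section{Proofs}\label{proofs}

\subsection{Conventions for Theorem~\ref{span}}

Let $C_0$ be a large absolute integer, and set
\[
\delta=Q^{-C_0},\qquad\eta=\delta^{1700},\qquad\tau=Q^5,\qquad T=\tau/\delta^2 .
\]
We will take $C\ge1700C_0$, so that $Q^{-C}\le\eta$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. Hence $(Q\log(1/\delta))^{O(1)}$ is below any fixed positive power of $1/\delta$ once $C_0$ is large. A quantity is \emph{moderate} if it is at most $(B/\delta)^{O(1)}$.

Every Monte Carlo step uses fresh randomness. Its summands have moderate second moment, so by Chebyshev's inequality a moderate sample gives the required accuracy with failure probability at most $\delta^4$.

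A vector $w=(w_1,\dots,w_N)$ of functions with $\|w_i\|_2\le1$ is a \emph{frame of size $N$ and error $e$} for $g$ if $\|c\cdot w-\sqrt g\|_2\le e$ for some $c$ with moderate $\|c\|_1$. The algorithm never needs to know $c$.

Let $\xi_l=\delta X+U_l$ with independent standard Gaussian $U_l$. Put $Y_l=l^{-1/2}\sum_{j\le l}\xi_j$ and $Y_0=0$. Let $g^l$ and $\sigma_b^l$ be the images of $g$ and $\sigma_b$ under the Markov kernel $X\mapsto Y_l$. For $1\le l\le T$ and $g\in\mathcal G_Q$ we have $g^l\in\mathcal G_{Q^7}$. The kernel preserves both inequalities in the definition of reachability.

An \emph{amplitude} is a function $\Phi$ on a Euclidean space, given with a probability density $\nu\ge\Phi^2$, such that we can evaluate $\Phi$ and $\nu$ and sample from $\nu$. A function is \emph{admissible} if it is given as
\[
w(x)=\int\Phi(x,z)\chi(z)\,dz
\]
with amplitudes $\Phi,\chi$. Then $\|w\|_2\le1$. Its cost is the cost of those evaluations and draws.

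\begin{lemma}\label{adm}
Admissible functions are closed under $\mathsf T_a$ and under multiplication by evaluable functions $\phi$ with $|\phi|\le1$. For admissible $w,w'$, using $\mathrm{poly}(1/\zeta,1/\delta)$ calls, we can estimate $\int\phi ww'$ within $\zeta$, and construct an evaluable $\tilde w$ with $\|\tilde w-w\|_2\le\zeta$.
\end{lemma}

\begin{proof}
Amplitudes are closed under tensor products, orthogonal substitutions and multiplication by $\phi$. If $w_j=\int\Phi_j\chi_j$, then $\mathsf T_a(w_1,\dots,w_5)(x)$ is the integral over $(y,y',z_1,\dots,z_5)$ of
\[
\Bigl[\chi_4(z_4)\chi_5(z_5)\prod_{j\le3}\Phi_j(x_j,z_j)\Bigr]\cdot\Bigl[\Phi_4(y,z_4)\Phi_5(y',z_5)\prod_{j\le3}\chi_j(z_j)\Bigr],
\]
where $(x_1,x_2,x_3)=O_a(x,y,y')$. Both brackets are amplitudes, and the second does not involve $x$.

Next, $\int\phi ww'$ is the inner product of the amplitudes $A=\phi(x)\Phi(x,z)\chi'(z')$ and $A'=\Phi'(x,z')\chi(z)$. Under a density $\nu\ge A^2$, the variable $AA'/\nu$ has this mean, and second moment at most one.

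Finally, draw $z_1,\dots,z_n$ from the density $\nu\ge\chi^2$, and put $\tilde w(x)=n^{-1}\sum_j\Phi(x,z_j)\chi(z_j)/\nu(z_j)$. Then $\E\|\tilde w-w\|_2^2\le1/n$.
\end{proof}

\subsection{Refinement}

\begin{lemma}\label{newton}
There is a deterministic construction that turns an admissible frame of size $(Q\log(1/\delta))^{O(1)}$ and error $\delta$ for $g\in\mathcal G_{Q^7}$ into an admissible frame of size at most $\delta^{-1/2}$ and error $\eta/2$. It does not depend on $g$, and it multiplies the cost by a moderate factor.
\end{lemma}

\begin{proof}
We show how to pass from error $e\le\delta$ and size $N$ to error $e^{5/4}$ and size $O(d^2N^9\log^2(1/e))$. A bounded number of rounds then proves the lemma.

Let $\psi=\sqrt g$. After rescaling, the span of the frame contains $u=\psi+v$ with $v\perp\psi$ and $\|v\|_2\le2e$. Write $L^2=\bigoplus_n\mathcal H_n$, where $\mathcal H_n$ is $\psi$ times the span of the Hermite polynomials of degree $n$ in the coordinates that standardize $g$. Let $\mathsf P_a$ act on $\mathcal H_n$ as multiplication by $a^n$.

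Suppose that four arguments of $\mathsf T_a$ equal $\psi$. By \eqref{rot} and Mehler's formula, $\mathsf T_a$ acts on the remaining argument $j$ as $\mathsf P_{(O_a)_{j1}}$ if $j\le3$, and as the projection onto $\psi$ if $j\ge4$. The first column of $O_{-1/3}$ is $(-1/3,2/3,2/3)$. Therefore, in $L^2$,
\[
\rho:=\mathsf T_{-1/3}(u,u,u,u,u)-u=(\mathsf D-I)v+O(e^2),\qquad\mathsf D=\mathsf P_{-1/3}+2\mathsf P_{2/3}.
\]
The eigenvalue of $\mathsf D$ on $\mathcal H_n$ is $1$ for $n=1,2$, and lies in $(0,5/9]$ for $n\ge3$.

Choose $J$ with $e^{-2/3}\le3^J<3e^{-2/3}$, and expand $\sum_{j<J}\mathsf D^j=\sum_an_a\mathsf P_a$. There are at most $J^2$ values of $a$, all in $[-1/3,1]$, and $\sum_a|n_a|\le3^J$. Since $\|\rho\|_2=O(e)$,
\[
u':=u+\sum_an_a\mathsf T_a(\rho,u,u,u,u)=\psi+\mathsf D^Jv+O(3^Je^2)=(1+p)\psi+O(e^{4/3}).
\]
Here $p\psi$ is the projection of $v$ onto $\mathcal H_1\oplus\mathcal H_2$, and we used $(5/9)^J\le3^{-J/2}\le e^{1/3}$.

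The polynomial $p$ has degree at most two and $\|p\|_{L^2(g)}\le2e$. So $|p|\le2e(\sqrt d+|y|+|y|^2)$ in standardized coordinates $y$. On the ball $\mathcal B=\{|x|\le e^{-1/8}\}$ this gives $|p|\le Q^{O(1)}e^{3/4}\le e^{2/3}$. Gaussian tail bounds give $g(\mathcal B^c)\le e^3$. Hence
\[
\|\1_{\mathcal B}(1-p)u'-\psi\|_2=O(e^{4/3})\le e^{5/4}.
\]

For the new frame, take the functions
\[
w_i,\qquad\mathsf T_a(w_{i_1},\dots,w_{i_5}),\qquad\mathsf T_a\bigl(\mathsf T_{-1/3}(w_{i_1},\dots,w_{i_5}),w_{i_6},\dots,w_{i_9}\bigr),
\]
each multiplied by $\1_{\mathcal B}$ and by every monomial of degree at most two in $e^{1/8}x$. They are admissible by Lemma~\ref{adm}. A polynomial of bounded degree that is bounded on the unit ball has bounded coefficients. By multilinearity, $\1_{\mathcal B}(1-p)u'$ is therefore a combination of these functions with moderate coefficients.
\end{proof}

\subsection{Fit and square roots}

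In this subsection the level $l$ is fixed, and we omit it from $g^l$ and $\sigma_b^l$.

\begin{lemma}\label{fit}
Suppose we have an admissible frame of size at most $\delta^{-1/2}$ and error $\eta/2$ for each $g_s$. With moderately many calls and observations, we can construct evaluable functions $\kappa>0$ and $\hat f_1,\dots,\hat f_M$ such that $\int\kappa\le1/\delta$ and $|\hat f_i|\le\kappa/\eta$. Moreover, whenever $\|b\|_1\le B$, $\|c\|_1\le Q$ and $\|\sigma_b-\sum c_sg_s\|_1\le\eta$,
\[
\Bigl\|\hat f_b-\sum c_sg_s\Bigr\|_1\le\eta^{1/3},\qquad|\hat f_b|\le\kappa/\delta .
\]
\end{lemma}

\begin{proof}
Let $B_0\ge1$ bound the frame coefficients. Replace the frame by evaluable approximations within $\zeta$, where $1/\zeta$ is moderate and large enough for the estimates below. Append $\sqrt\varphi$ and call the result $\tilde w$. By Lemma~\ref{adm}, we can estimate $\int\phi\tilde w_i\tilde w_j$ within $O(\zeta)$ for every evaluable $|\phi|\le1$.

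Let $\hat G$ be a symmetric estimate of the Gram matrix of $\tilde w$, within $B_0^{-2}$ in operator norm. Put $v=(\hat G+2B_0^{-2}I)^{-1/2}\tilde w$. Its Gram matrix is at most $I$. Transforming the frame coefficients gives vectors $\theta_s$ with $\|\theta_s\cdot v-\sqrt{g_s}\|_2\le\eta$ and $|\theta_s|^2\le(1+\eta)^2+3\le5$. Define
\[
\kappa=|v|^2>0,\qquad\mathsf t=v\otimes v/\kappa,\qquad\Gamma=\int\kappa\,\mathsf t\mathsf t^\top .
\]
Then $|\mathsf t|=1$ and $\int\kappa\le1/\delta$.

The entries of $\Gamma$ have the form $\int\phi v_iv_j$, so we can compute $\hat\Gamma\succeq0$ with $\|\hat\Gamma-\Gamma\|\le\eta$. Let $y_i$ be an empirical mean of $\omega_i\mathsf t(Y_l)$, accurate to $\eta/B$. Set
\[
\rho_i=(\hat\Gamma+\eta I)^{-1}y_i,\qquad\hat f_i=\kappa\,\mathsf t\cdot\rho_i .
\]
Since $|y_i|\le1$, we have $|\hat f_i|\le\kappa/\eta$.

Given $b$ and $c$, put $\rho=\sum c_s\theta_s\otimes\theta_s$. Then $|\rho|\le5Q$ and $\|\kappa\,\mathsf t\cdot\rho-\sum c_sg_s\|_1\le3Q\eta$. Integrating against $\mathsf t$ gives $\sum b_iy_i=\Gamma\rho+O(Q\eta)$. So $z=\sum b_i\rho_i-\rho$ satisfies $|(\hat\Gamma+\eta I)z|=O(Q\eta)$.

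It follows that $|z|=O(Q)$, which gives the pointwise bound. It also follows that $z^\top\Gamma z\le z^\top(\hat\Gamma+\eta I)z=O(Q^2\eta)$. By Cauchy--Schwarz, $\|\kappa\,\mathsf t\cdot z\|_1=O(Q\sqrt{\eta/\delta})$, which gives the $L^1$ bound.
\end{proof}

\begin{lemma}\label{roots}
From the output of Lemma~\ref{fit} we can construct
\[
N_0=M^4\lceil8Q^3\log(1/\delta)\rceil
\]
functions, each evaluable with $O(1)$ calls to that output. For each $s$, with probability at least $1-\delta^4$, they form a frame of error $\delta^5$ for $g_s$, with coefficient bound $B_1=B^4\eta^{-5}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: An identity.} The numbers $a_\pm=(1\pm\sqrt7)/8$ lie in $[-1/3,1]$ and satisfy $a_++a_-=a_+^2+a_-^2=1/4$. Let $O^1,\dots,O^4$ be the circulant matrices with first rows $(a_\pm,a_\pm',a_\pm'')$ and $(a_\pm,a_\pm'',a_\pm')$. Given $z,z'$, let $x_j$ be the first point of $O^j(x,z,z')$.

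In $\sum_j|x_j|^2$ the coefficient of $|x|^2$ is $1/2$. The coefficients of $x\cdot z$ and $x\cdot z'$ are $2\sum_\pm a_\pm(1-a_\pm)=0$. The maps $O^j$ commute with affine changes of variable. So for every Gaussian $g$,
\begin{equation}\label{sqrt}
\prod_{j=1}^4g(x_j)=A\sqrt{g(x)},
\end{equation}
where $A>0$ depends only on $g,z,z'$.

\textbf{Step 2: The functions.} Put $\theta=\delta^{12}$. Given a triple $(x^0,z,z')$, let $\hat A=\prod_j\kappa(x^0_j)/\sqrt{\kappa(x^0)}$. Define $\Lambda(x)=\hat A^{-1}\prod_j\kappa(x_j)$ if this number is at most $\theta^{-10}\sqrt{\kappa(x)}$ and
\begin{equation}\label{cut}
\kappa^{\otimes3}\bigl(O^j(x,z,z')\bigr)\ge\theta^6\kappa^{\otimes3}(x,z,z')\qquad(j=1,\dots,4).
\end{equation}
Otherwise let $\Lambda(x)=0$. The triple contributes the $M^4$ functions
\[
x\mapsto\theta^{11}\eta^4\Lambda(x)\prod_{j=1}^4(\hat f_{i_j}/\kappa)(x_j),
\]
each of norm at most one. We use $\lceil8Q^3\log(1/\delta)\rceil$ triples of independent copies of $Y_l$.

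Fix $g=g_s$. Since $g^{\otimes3}\le Q^3\operatorname{Law}(Y_l)^{\otimes3}$, it suffices to prove that a triple drawn from $g^{\otimes3}$ gives the required frame with probability at least $1/2$.

\textbf{Step 3: Regular points.} Take $b$ with $\|b\|_1\le B$, $\|\hat f_b-g\|_1\le\eta^{1/3}$ and $|\hat f_b|\le\kappa/\delta$. Call a point regular if $\theta\le\kappa/g\le1/\theta$ there. The set $\{\kappa>g/\theta\}$ has $g$-measure at most $\theta/\delta$. On $\{\kappa<\theta g\}$ we have $|\hat f_b|\le g/2$, so this set has $g$-measure at most $2\eta^{1/3}$. Thus the irregular points have $g$-measure at most $2\delta^{11}$.

Let $\mathcal E$ be the event that $z,z',x^0,x^0_1,\dots,x^0_4$ are regular. By \eqref{rot}, its probability is $1-O(\delta^{11})$. On $\mathcal E$ we have $\theta^5\le\hat A/A\le\theta^{-5}$.

Put $h=\hat f_b/\kappa$ and $h^*=\min(g/\kappa,1/\theta)$. Both are bounded by $1/\theta$, and $\int\kappa|h-h^*|\le\eta^{1/3}$. Define
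\[
u=\frac{\hat A}A\,\Lambda\prod_jh(x_j),\qquad u^*=\frac{\hat A}A\,\Lambda\prod_jh^*(x_j).
\]
On $\mathcal E$, the function $u$ is a combination of our functions with coefficient norm at most $\theta^{-16}\eta^{-4}B^4\le B_1$.

\textbf{Step 4: The error.} By \eqref{sqrt}, $0\le u^*\le\sqrt g$. Suppose that $\mathcal E$ holds and that $x$ and all twelve points of the triples $O^j(x,z,z')$ are regular. Then \eqref{sqrt} and \eqref{rot} show that both conditions in the definition of $\Lambda$ hold, so $u^*(x)=\sqrt{g(x)}$. Hence $\E[\1_{\mathcal E}\|u^*-\sqrt g\|_2^2]\le26\delta^{11}$.

On $\mathcal E$ we also have
\[
|u-u^*|^2(x)\le8\theta^{-37}\kappa(x)\,\1\{\eqref{cut}\text{ holds}\}\sum_j|h-h^*|(x_j),
\]
and $g(z)g(z')\le\theta^{-2}\kappa(z)\kappa(z')$. Apply \eqref{cut}, and change variables by $O^j$ in the $j$th term. This gives
\[
\E[\1_{\mathcal E}\|u-u^*\|_2^2]\le32\,\theta^{-45}\delta^{-2}\eta^{1/3}\le\delta^{11}.
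\]
By Markov's inequality, with probability $1-O(\delta)$ the event $\mathcal E$ holds and $\|u-\sqrt g\|_2\le\delta^5$.
\end{proof}

\subsection{Compression}

\begin{lemma}\label{comp}
Let $0\le l<T$. For $1\le j\le l$, suppose we have an evaluable frame $u^j$ for $g^j$, of size $N_0$, error $\delta^5$ and coefficient bound $B_1$, where $g\in\mathcal G_Q$. With moderately many calls to these frames, and without knowing $g$, we can construct an admissible frame for $g^{l+1}$ of error $\delta$ and size at most $(2d+1)^{18}N_0$. Its cost is moderate and does not depend on the cost of the $u^j$.
\end{lemma}

\begin{proof}
\textbf{Step 1: One increment.} Let $\mathbb W$ be the law under which the $\xi_j$ are independent standard Gaussians. Put $S_0=1$ and $S_j=\sqrt{g^j(Y_j)/\varphi(Y_j)}$. An orthogonal change of variables splits $(\xi_1,\dots,\xi_j)$ into $Y_j$ and an independent standard Gaussian vector. This holds both under $\mathbb W$ and when $X\sim g$. So $S_j^2$ is the likelihood ratio of these two path laws.

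Write $g=\mathcal N(\mu,\Sigma)$ and $V_j=(\Sigma^{-1}+j\delta^2I)^{-1}$. Gaussian conditioning gives $S_{j+1}=S_j\exp(q_j)$, where
\[
\exp(2q_j)=\frac{\mathcal N\bigl(\xi_{j+1}\mid\delta V_j(\Sigma^{-1}\mu+\delta\sqrt j\,Y_j),\ I+\delta^2V_j\bigr)}{\varphi(\xi_{j+1})}
\]
has conditional mean one under $\mathbb W$. The function $q_j$ is a quadratic polynomial in $(Y_j,\xi_{j+1})$.

Let $\mathcal B_j=\{|(Y_j,\xi_{j+1})|\le\delta^{-1/5}\}$. When $X\sim g$, its complement has probability at most $\delta^{10}$. On $\mathcal B_j$ we have $|q_j|\le Q^{O(1)}\delta^{3/5}\le\delta^{1/2}$. Hence $\Theta_j=\1_{\mathcal B_j}\sum_{i\le9}q_j^i/i!$ satisfies
\begin{equation}\label{taylor}
|\Theta_j|\le(1+\delta^5)\exp(q_j),\qquad\|S_j\Theta_j-S_{j+1}\|_{L^2(\mathbb W)}\le2\delta^5 .
\end{equation}

Let $\Pi_j$ list the monomials of degree at most $18$ in $\delta^{1/5}(Y_j,\xi_{j+1})$, multiplied by $\1_{\mathcal B_j}$. Its entries are bounded by one, and $\Theta_j=\theta_j\cdot\Pi_j$ with $\|\theta_j\|_1\le Q^{O(1)}$. We will choose matrices $\mathsf M_0,\dots,\mathsf M_{l-1}$ in turn, and define the path functions
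\[
\Psi_0=W_0=1,\qquad\mathsf x_j=\Psi_j\otimes\Pi_j,\qquad\Psi_{j+1}=\mathsf M_j\mathsf x_j\in\R^{N_0},\qquad W_{j+1}=1+|\Psi_{j+1}|^2 .
\]
The square of each entry of $\mathsf x_j$ is at most $W_j$.

\textbf{Step 2: A particle filter.} Generation $j\ge1$ consists of $n$ paths of length $j$, each with weight $W_j/W_{j-1}$. Generation $0$ is the empty path. Each new path chooses a parent in the preceding generation, with probability proportional to weight, and appends a standard Gaussian increment. Let $Z_j$ be the product of the average weights of generations $1,\dots,j$, with $Z_0=1$. After generation $j$, choose one path with probability proportional to weight and call it the \emph{spine}. Denote the resulting law by $\mathbb F_j$.

Define a second law $\mathbb Q$ as follows. In each generation choose a uniform index for the spine, force its parent to be the previous spine, and generate everything else as before. Under $\mathbb Q$ the spine has law $\mathbb W$, and its next increment is independent of all generations so far. Path functions are evaluated on the spine unless we say otherwise.

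The densities of $\mathbb F_j$ and $\mathbb Q$ differ by one factor in each generation. This factor is the normalized weight of the spine under $\mathbb F_j$, and $1/n$ under $\mathbb Q$. The weights telescope, so on the first $j$ generations
\begin{equation}\label{adh}
d\mathbb F_j/d\mathbb Q=W_j/Z_j .
\end{equation}
This remains true if we append one more Gaussian increment to the spine.

Put
\[
\bar Z=N_0\delta^{-12},\qquad n=\lceil T(8\bar ZB_1^2)^2\rceil,\qquad G_j=\{Z_1,\dots,Z_j\le\bar Z\},
\]
and write $\|\cdot\|_{(j)}$ for the $L^2(\mathbb Q)$ norm restricted to $G_j$. For $j\le0$, $G_j$ is the whole space.

\textbf{Step 3: Regression.} Let $\mathsf u=u^{j+1}(Y_{j+1})/\sqrt{\varphi(Y_{j+1})}$. Its entries have $L^2(\mathbb Q)$ norm at most one. By hypothesis, $\|c_{j+1}\cdot\mathsf u-S_{j+1}\|_{L^2(\mathbb Q)}\le\delta^5$ for some $c_{j+1}$ with $\|c_{j+1}\|_1\le B_1$. Put $c_0=1$.

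We estimate
\[
\Gamma=\E_{\mathbb Q}[\1_{G_j}\mathsf x_j\mathsf x_j^\top],\qquad\Gamma'=\E_{\mathbb Q}[\1_{G_j}\mathsf u\,\mathsf x_j^\top]
\]
by independent runs of $\mathbb F_j$ with importance weight $Z_j/W_j$. By \eqref{adh}, each entry of a summand has second moment at most $\bar Z^2$. So we can reach operator norm accuracy $\lambda$, where $1/\lambda$ is moderate and chosen below. Set $\mathsf M_j=\hat\Gamma'(\hat\Gamma+2\lambda I)^{-1}$.

For every $c$, the vector $\mathsf M_j^\top c$ minimizes $v^\top(\hat\Gamma+2\lambda I)v-2c^\top\hat\Gamma'v$ over $v$. This objective exceeds $v^\top\Gamma v-2c^\top\Gamma'v$ by an amount between $-\lambda|c|^2$ and $4\lambda|v|^2+\lambda|c|^2$. Therefore, for all $c$ and $v$,
\begin{equation}\label{oracle}
\|c\cdot(\Psi_{j+1}-\mathsf u)\|_{(j)}^2\le\|v\cdot\mathsf x_j-c\cdot\mathsf u\|_{(j)}^2+4\lambda(|v|^2+|c|^2).
\end{equation}
Take $v=0$ and let $c$ be a coordinate vector. Then each entry of $\Psi_{j+1}$ has norm at most $3$, so
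\begin{equation}\label{mass}
\E_{\mathbb Q}[\1_{G_j}W_{j+1}]\le10N_0 .
\end{equation}

Now put $E_j=\|c_j\cdot\Psi_j-S_j\|_{(j-1)}$ and $v_j=c_j\otimes\theta_j$. By \eqref{taylor}, and because $\exp(2q_j)$ has conditional mean one,
\begin{equation}\label{ext}
\|v_j\cdot\mathsf x_j-S_{j+1}\|_{(j)}\le(1+\delta^5)E_j+2\delta^5 .
\end{equation}
Use \eqref{oracle} with $c=c_{j+1}$ and $v=v_j$, and choose $\lambda$ so that its last term is at most $\delta^{10}$. We get $E_{j+1}\le(1+\delta^5)E_j+5\delta^5$. As $E_0=0$, it follows that $E_j\le10\tau\delta^3$ for all $j\le l$.

\textbf{Step 4: The discarded mass.} Let $\mathbb P$ have density $S_{l+1}^2$ with respect to $\mathbb Q$. We show that $\mathbb P(G_l^c)\le\delta^3$.

Call a path of length $j$ \emph{tame} if, for all $i<j$, it satisfies $\mathcal B_i$ and $S_i^2\le4B_1^2W_i$. If the last inequality fails, then $|c_i\cdot\Psi_i|\le S_i/2$. So
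\[
\mathbb P\bigl(G_{i-1}\cap\{S_i^2>4B_1^2W_i\}\bigr)\le4E_i^2 .
\]
It follows that
\begin{equation}\label{split}
\mathbb P(G_l^c)\le\sum_{i<l}(4E_i^2+\delta^{10})+\sum_{j\le l}\mathbb P\bigl(G_{j-1}\setminus G_j,\text{ spine of length $j$ tame}\bigr).
\end{equation}

Put $\mathsf m_0=1$ and
\[
\mathsf m_j=\frac1n\sum_{x\text{ in generation }j}\1_{G_{j-1}}Z_{j-1}\,\frac{\1_{\rm tame}\,S_j^2}{W_{j-1}}(x).
\]
Apply \eqref{adh} and average over the choice of the spine. This shows that the $j$th term of the last sum in \eqref{split} equals $\E_{\mathbb F_j}[\mathsf m_j\1_{G_{j-1}\setminus G_j}]$.

In the filter, given the earlier generations, the summands of $\mathsf m_j$ are independent. They lie in $[0,8\bar ZB_1^2]$, because $\exp(2q_{j-1})\le2$ on $\mathcal B_{j-1}$. Averaging first over the increment and then over the parent shows that their mean is at most $\mathsf m_{j-1}$. Hence $\E_{\mathbb F_j}\mathsf m_j^2\le1+T(8\bar ZB_1^2)^2/n\le2$.

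By Markov's inequality, \eqref{adh} and \eqref{mass},
\[
\mathbb F_j(G_{j-1}\setminus G_j)\le\bar Z^{-1}\E_{\mathbb F_j}[\1_{G_{j-1}}Z_j]\le10\delta^{12}.
\]
By Cauchy--Schwarz, the $j$th term is at most $5\delta^6$. So \eqref{split} is $O(T\tau^2\delta^6)=O(\tau^3\delta^4)\le\delta^3$. Together with \eqref{ext}, this gives
\begin{equation}\label{final}
\|\1_{G_l}v_l\cdot\mathsf x_l-S_{l+1}\|_{L^2(\mathbb Q)}\le\delta .
\end{equation}

\textbf{Step 5: Admissibility.} Under $\mathbb Q$, the first $l$ generations and $\xi_{l+1}$ are computable from $y=Y_{l+1}$ and an independent vector $z$. The vector $z$ contains the remaining Gaussian coordinates, and uniform variables that determine the random indices. Let $\chi^2$ be its density, and put
\[
\Phi(y,z)=\bar Z^{-1/2}\,\1_{G_l}\,\mathsf x_l\,\sqrt{\varphi(y)}\,\chi(z),\qquad\nu(y,z)=\frac{W_l}{Z_l}\,\varphi(y)\chi^2(z).
\]
The square of each entry of $\Phi$ is at most $\nu$. By \eqref{adh}, $\nu$ is a probability density. To sample it, run $\mathbb F_l$, append an increment, and draw each uniform variable from the interval that produces the realized index.

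Thus $w(y)=\int\Phi(y,z)\chi(z)\,dz$ is admissible. It uses only the stored matrices $\mathsf M_j$, so its cost is moderate. Integration against $\chi$ is an $L^2$ contraction that maps $S_{l+1}\sqrt\varphi\,\chi$ to $\sqrt{g^{l+1}}$. By \eqref{final}, $w$ is a frame of error $\delta$, with coefficients $\bar Z^{1/2}v_l$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{span}]
For $l=0,\dots,T-1$, apply Lemmas~\ref{comp}, \ref{newton}, \ref{fit} and~\ref{roots} in this order, keeping the matrices $\mathsf M_j$ already computed. Round $l$ produces the frame $u^{l+1}$ needed by the next round. No construction depends on $s$. The total failure probability is $O(TQ\delta^4)\le1/Q$.

The bounds do not grow from round to round. Lemma~\ref{roots} resets the size and the coefficient bound to $N_0$ and $B_1$, and Lemma~\ref{comp} resets the evaluation cost. So each round has cost $(B/\delta)^{O(1)}$, and the total is at most $B^C$ for large $C$.

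The last application of Lemma~\ref{fit} gives $\|\hat f_b-\sum c_sg_s^T\|_1\le\eta^{1/3}$ for all $b,c$ as in the statement. Rescale by $\tau^{-1/2}$, so that $g_s^T$ becomes $g_s*\mathcal N(0,I/\tau)$. For $g\in\mathcal G_R$, Pinsker's inequality gives
\begin{equation}\label{smooth}
\|g*\mathcal N(0,h^2I)-g\|_1\le\sqrt d\,Rh^2 .
\end{equation}
The final error is therefore at most $\eta^{1/3}+Q^{-5/2}+\eta\le1/Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{iso}]
Assume $r\ge2$ and put $P_0=2rdR/\Delta$. For a unit vector $v$, let $p_j=v^\top\Sigma_j^{-1}v$ and $a_j=v^\top\Sigma_j^{-1}m_j$. The pairs $(\Sigma_j^{-1}m_j,\Sigma_j^{-1})$ are at mutual distance at least $P_0^{-O(1)}$. A nonzero polynomial $\phi$ of degree at most two in a Gaussian vector satisfies $\Pr(|\phi|\le u\|\phi\|_{L^2})=O(\sqrt u)$ \cite{CW}. By a union bound, some unit vector $v$ has
\[
|a_i-a_j|+|p_i-p_j|\ge\lambda=P_0^{-O(1)}\qquad(i\ne j).
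\]

\textbf{Step 1: A Wronskian.} Let $\zeta_j(x)=\partial_v\log g_j(x)+\mathrm i\sqrt{p_j}\,U_j$, with independent standard normal $U_j$. Comparing generating functions gives $\partial_v^kg_j=(\E\zeta_j^k)g_j$. The polynomial
\[
W(x)=\det\bigl(\E\zeta_j^k\bigr)_{0\le k<r,\;1\le j\le r}=\E\prod_{i<j}(\zeta_j-\zeta_i)
\]
has degree at most $\binom r2$. Replace the first column by $(\partial_v^k)_k$ and expand, with the derivatives on the right. This gives an operator $\mathcal L_0$ of degree at most $\binom r2$, with $|\mathcal L_0|\le P_0^{O(r^2)}$. It satisfies $\mathcal L_0g_1=Wg_1$, and $\mathcal L_0g_j=0$ for $j>1$.

\textbf{Step 2: A lower bound on $W$.} Let $A=P_0^{C_1r^2}$ with a large absolute constant $C_1$. For some $0\le n\le\binom r2$, the interval $(A^{-2n-2},A^{-2n}]$ contains none of the numbers $|p_i-p_j|$. Evaluate at $x=yv$ with $y=A^{2n+1}$, so that $\zeta_j=a_j-p_jy+\mathrm i\sqrt{p_j}\,U_j$.

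Each pair is either \emph{near}, with $y|p_i-p_j|\le1/A$, or \emph{far}, with $y|p_i-p_j|>A$. Nearness is an equivalence relation. In each class fix one of the values $p_j$ and call it $\bar p$. Then
\[
\zeta_j-\zeta_i=\begin{cases}y(p_i-p_j)(1+\epsilon_{ij})&\text{for far pairs},\\ a_j-a_i+\mathrm i\sqrt{\bar p}\,(U_j-U_i)+\epsilon_{ij}&\text{for near pairs},\end{cases}
\]
where $|\epsilon_{ij}|\le P_0^{O(1)}(1+|U_i|+|U_j|)/A$.

Without the $\epsilon_{ij}$, the expectation of the product over near pairs factors over the classes. In each class it equals the Vandermonde product of the $a_j$, because $\E(a+\mathrm i\sqrt{\bar p}\,U)^k$ is a monic polynomial of degree $k$ in $a$. Hence
\[
\Biggl|\frac{W(yv)}{\prod_{\rm far}y(p_i-p_j)}-\prod_{\rm near}(a_j-a_i)\Biggr|\le\frac{P_0^{O(r^2)}}A .
\]
Near pairs have $|a_i-a_j|\ge\lambda/2$. For large $C_1$ we obtain $|W(yv)|\ge1/A$. Since $y\le A^{r^2}$, some coefficient $w_\beta$ of $W$ satisfies $|w_\beta|\ge P_0^{-O(r^6)}$.

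\textbf{Step 3: Removing $W$.} The operator $\mathcal A=\nabla+\Sigma_1^{-1}(x-m_1)$ satisfies $\mathcal A(\phi g_1)=(\nabla\phi)g_1$. Taylor's formula at $x$, evaluated at the origin, gives
\[
\beta!\,w_\beta=\sum_{|\beta+\beta'|\le\binom r2}\frac{(-x)^{\beta'}}{\beta'!}\,\partial^{\beta+\beta'}W(x).
\]
So, with the same range of summation, we may take
\[
\mathcal L=\frac1{\beta!\,w_\beta}\sum_{\beta'}\frac{(-x)^{\beta'}}{\beta'!}\,\mathcal A^{\beta+\beta'}\mathcal L_0 .
\]
Its degree is at most $3\binom r2$. Moving all derivatives to the right gives $|\mathcal L|\le P_0^{O(r^6)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\mathrm{poly}(r)$ for $(r+1)^{O(1)}$. Put $h^2=1/P$ and $D=2r^2$. A tilde denotes convolution with $\mathcal N(0,h^2I)$. The $\tilde g_s$ lie in $\mathcal G_{2R}$ and have the same pairwise distances as the $g_s$. Choose an integer $Q=P^{O(r^2)}$ larger than $4P$ and $(m+1)(2d+1)^D$. Let $\eta'=Q^{-C}$, with $C$ from Theorem~\ref{span}.

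\textbf{Step 1: Isolation.} Let $b$ be $r$-sparse. We claim that there are a set $S$ of components, coefficients $\bar c_s$ with $\|\bar c\|_1\le1/\gamma$, and operators $\mathcal L_s$ of degree at most $D$, such that
\begin{equation}\label{claim}
\Bigl\|\tilde F_b-\sum_{s\in S}\bar c_s\tilde g_s\Bigr\|_1\le\frac{\eta'}2,\qquad\|\mathcal L_s\tilde F_b-\tilde g_s\|_1\le\frac{\eta'}2,\qquad|\mathcal L_s|\le B_*\quad(s\in S).
\end{equation}
Here $B_*=(P/\Delta)^{\mathrm{poly}(r)}$ in the regular regime, and $B_*=P^{(r+1)^{O(r)}}$ in the singular regime.

In the regular regime, keep the components with $|c_s|\ge\eta'/(4r)$. For each of them, apply Proposition~\ref{iso} to the at most $r$ components of $\tilde F_b$, and divide the operator by $c_s$.

In the singular regime, let $\Delta_j=(\eta')^{a^j}$, where $a=\mathrm{poly}(r)$ is chosen below. Link two components of $\tilde F_b$ when their distance is at most $\Delta_j$. As $j$ increases, the partition into connected clusters changes at most $r-1$ times. So for some $j<r$, the clusters have diameter at most $r\Delta_{j+1}$ and are more than $\Delta_j$ apart.

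Replace each cluster by one of its members, and let $\bar c_s$ be the sum of its coefficients. Keep the representatives with $|\bar c_s|\ge\eta'/(4r)$. Apply Proposition~\ref{iso} to all the representatives, and divide by $\bar c_s$. This gives $|\mathcal L_s|\le\Delta_j^{-\mathrm{poly}(r)}$, with an exponent that does not depend on $a$.

For $|\beta|+|\beta'|\le D$, the map $(\mu,\Sigma)\mapsto x^\beta\partial^{\beta'}\mathcal N(\mu,\Sigma)$ is $P^{\mathrm{poly}(r)}$-Lipschitz from $\mathcal G_{2R}$ to $L^1$. This follows by differentiating in the parameters, which range over a convex set. The replacement therefore changes $\tilde F_b$ and $\mathcal L_s\tilde F_b$ by at most $\Delta_j^{\,a-\mathrm{poly}(r)}$. For large enough $a=\mathrm{poly}(r)$ this is below $\eta'/4$, and \eqref{claim} follows.

\textbf{Step 2: Weighted observations.} For $X\sim F$ and an independent standard Gaussian $U$, put $X'=X+hU$. With $\mathrm{He}$ denoting Hermite polynomials, define
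\[
\mathcal T_{\beta\beta'}F(A)=\E\Bigl[(X')^\beta(-h)^{-|\beta'|}\mathrm{He}_{\beta'}(U)\,\1\{|X'|,|U|\le\varrho\}\,\1_A(X')\Bigr],\qquad|\beta|+|\beta'|\le D .
\]
This is linear in $F$. Without the truncation it equals $x^\beta\partial^{\beta'}\tilde F$. For $F\in\mathcal G_R$, Cauchy--Schwarz and Markov's inequality bound the effect of the truncation by $P^{\mathrm{poly}(r)}/\varrho$.

We choose $\varrho=B_*P^{\mathrm{poly}(r)}\ge D$ so that this effect is at most $\gamma\eta'/(2B_*)$. By linearity, for every $r$-sparse $b$,
\begin{equation}\label{trunc}
\|\mathcal T_{\beta\beta'}F_b-x^\beta\partial^{\beta'}\tilde F_b\|_1\le\eta'/(2B_*).
\end{equation}
The background cancels in $F_b$, so its tails play no role.

The weight inside the expectation is bounded by $\Omega=(2\varrho/h)^D$. Draw a uniform time index $I$ and then $X\sim F_{t_I}$. Let $\omega_{i\beta\beta'}$ be this weight multiplied by $\1\{I=i\}/\Omega$. The pair $(X',\omega)$ represents the at most $Q$ measures $\mathcal T_{\beta\beta'}F_{t_i}/((m+1)\Omega)$. Also $\operatorname{Law}(X')\ge\gamma\tilde g_s$ for every $s$.

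\textbf{Step 3: Conclusion.} Apply Theorem~\ref{span} with $B=Q(m+1)\Omega B_*/\gamma$ to those $\tilde g_s$ that are reachable. By \eqref{claim} and \eqref{trunc}, they include the set $S$ of every $r$-sparse $b$. Moreover, $\mathcal T_{00}F_b$ is within $\eta'$ of $\sum_{s\in S}\bar c_s\tilde g_s$.

Let $\hat f_i$ be $(m+1)\Omega$ times the output with index $(i,0,0)$. By Theorem~\ref{span}, \eqref{trunc} and \eqref{smooth}, with probability at least $1-1/Q$, every $r$-sparse $b$ satisfies
\[
\|\hat f_b-F_b\|_1\le\frac1Q+\frac{\eta'}2+\frac{\sqrt d\,R}{\gamma P}\le\varepsilon .
\]
The cost is $B^{O(1)}$, which has the stated form in each regime.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In both cases $D_t=\sum_ja_j(t)p_j$ and $\|a(t)\|_1\le2$. Let $V\subset\R^L$ be spanned by the eigenvectors of $\mathsf C$ with eigenvalue at least $\gamma$. Its codimension is at most $k$.

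In a basis matrix of $V$, choose a set $S$ of $\dim V$ rows whose minor has the largest absolute value. By Cramer's rule, $V$ has a basis $(u^j)_{j\in S}$ that restricts to the standard basis on $S$ and has entries bounded by one. Each $u^j$ has at most $k+1$ nonzero entries.

Let $\mathsf C^+$ be the pseudo-inverse, and put $\lambda_i=a(t_i)^\top\mathsf C^+u^j/(m+1)$. Then $u^j=\sum_i\lambda_ia(t_i)$, and
\[
\|\lambda\|_1\le\bigl((u^j)^\top\mathsf C^+u^j\bigr)^{1/2}\le\sqrt{L/\gamma}\le1/\gamma .
\]
So $\sum_{j'}u^j_{j'}p_{j'}$ is a contrast $F_{b^j}$ with $\|b^j\|_1\le2/\gamma$. It involves at most $q(k+1)$ Gaussians, with coefficients of total size at most $L$.

Write $D_{t_i}=F_b$, where $b$ is a coordinate vector or a difference of two. Put $b'=b-\sum_{j\in S}a_j(t_i)b^j$. Then $F_{b'}$ involves only the at most $k$ phenotypes outside $S$. Its Gaussian coefficients have total size at most $2+2L$, and $\|b'\|_1\le6/\gamma$.

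Hence $b'$ and all the $b^j$ are $r$-sparse once $\gamma$ is replaced by $\gamma/6$. Apply Theorem~\ref{main} with accuracy $\varepsilon/3$. By linearity, $\|\hat f_b-D_{t_i}\|_1\le\varepsilon$. The interpolation bound follows from $\|D_t-D_{t'}\|_1\le\Lambda|t-t'|$.
\end{proof}

\end{document}
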